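\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\theenumi}{\roman{enumi}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\renewcommand{\S}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title[Predetermined Relaxation of Alternating Projections]{Sharp Limits of Predetermined Relaxation in Alternating Projections for the PSD Cone and a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If a line meets the positive semidefinite cone in a single point, then alternating projections converge at the rate $O(k^{-1/2})$. We determine how far this rate can be improved by one sequence of relaxation parameters, fixed in advance for all such lines and all initial points. Every prescribed rate $e^{-o(\sqrt{k})}$ is attainable, and no rate $e^{-c\sqrt{k}}$ is, even if $c>0$ may depend on the line and the initial point. For a random sequence, still chosen without looking at the problem, every prescribed rate $e^{-o(k)}$ is attainable almost surely, and linear convergence is not.
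\end{abstract}

\maketitle

\section{Introduction}

Let $\S^n_+$ be the positive semidefinite cone in the space $\S^n$ of real symmetric matrices. We call $E=\{A+tB:t\in\R\}$, $B\neq O$, a \textit{touching line} if $E\cap\S^n_+=\{A\}$. Sekiguchi, Ochiai and Waki \cite{SOW} proved that an eigenvalue of $A+tB$ which is not identically zero vanishes to order at most $2$ at $t=0$. They deduced that alternating projections for $\S^n_+$ and a touching line converge at the rate $O(k^{-1/2})$ for every $n$, and they showed that this exponent is attained.

We ask how much faster the method becomes when it is relaxed:
\begin{equation}\label{eq:relaxed}
 U_{k+1}=U_k+h_k\bigl(P_E\circ P_{\S^n_+}(U_k)-U_k\bigr),\qquad U_0\in E.
\end{equation}
Here $P_E$ and $P_{\S^n_+}$ are the metric projections. The real sequence $\{h_k\}$, called a \textit{schedule}, must not depend on $n$, $E$ or $U_0$. The usual method has $h_k=1$. Large parameters are needed where the contact has order $2$, but they are destabilizing where it has order $1$, and a schedule has to serve both cases.

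Let $B_{22}$ be the compression of $B$ to $\ker A$. Our first result locates the limit of this kind of acceleration.

\begin{thm}\label{thm:det}
\hfill
\begin{enumerate}
\item Let $\psi(k)=o(\sqrt{k})$. There is a schedule with $h_k\geq1$ such that $\|U_k-A\|=O(e^{-\psi(k)})$ for every $n$, every touching line in $\S^n$ and every $U_0$.
\item Suppose that a schedule gives $U_k\to A$ for every touching line in $\S^3$ and every $U_0$. Then every touching line with $B_{22}=O$, in any $\S^n$, contains initial points arbitrarily close to $A$ for which
\[
 \limsup_{k\to\infty}\frac{\log\|U_k-A\|}{\sqrt{k}}\geq0.
\]
\end{enumerate}
\end{thm}

Part (ii) allows parameters of any size and sign, and it concerns a single orbit on a fixed line. Randomization moves the threshold from $\sqrt{k}$ to $k$.

\begin{thm}\label{thm:rand}
\hfill
\begin{enumerate}
\item Let $\psi(k)=o(k)$. There is a random schedule with $h_k\geq1$ such that, for every $n$, every touching line in $\S^n$ and every $U_0$, we have $\|U_k-A\|=O(e^{-\psi(k)})$ almost surely. If $B_{22}\neq O$, then this holds for every realization of the schedule.
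\item Suppose that, for each touching line in $\S^3$ and each $U_0$, a random schedule gives $U_k\to A$ almost surely. Then on every touching line with $B_{22}=O$, for almost every $U_0$, we have $\limsup_k k^{-1}\log\|U_k-A\|\geq0$ almost surely.
\end{enumerate}
\end{thm}

The implied constants depend on $\psi$, the line, the initial point and the realization, and arithmetic is exact. A touching line of singularity degree greater than $1$ has $B_{22}\neq O$ \cite[Lemma 5.6]{SOW}. Hence the obstruction in Theorem \ref{thm:det} comes from lines of singularity degree $1$, while those of higher degree are easier to accelerate. The schedule of Theorem \ref{thm:det} also works for affine subspaces of any dimension that meet $\S^n_+$ only at a matrix of rank $n-1$ (Example \ref{ex:corank}). We do not obtain upper bounds for general affine subspaces.

For $h_k=1$, rates were bounded through the singularity degree in \cite{DLW}, and exact rates were found in \cite{OSW1,OSW2,SOW}. If $h_k$ may be computed from $U_k$, then the extrapolation of \cite{GPR,BCK} reduces on a line to Newton's method for the distance to the cone, which converges at least linearly. See \cite{DDJ} for adaptive steps under fourth-order growth in higher dimensions.

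Predetermined steps go back to Young \cite{Y} for quadratic functions, and Chebyshev acceleration of linearly convergent alternating projections is studied in \cite{ZC}. Over all smooth convex functions, the silver schedule \cite{AP1} gives a polynomial gain, and lower bounds were recently proved in \cite{MC,YL,JH}. These are worst-case bounds over a class of functions, so they do not restrict the asymptotic rate on a fixed line. Our constructions use two known devices: geometrically increasing steps for degenerate minima \cite{HRSSW}, and runs of short steps that compensate for a long one \cite{Oy}. Logarithmic potentials and random steps appear in \cite{AP2} for separable strongly convex problems. To our knowledge, neither of the two thresholds above was known.

Section \ref{sec:prelim} reduces \eqref{eq:relaxed} to a scalar recursion. Section \ref{sec:lower} contains the two lower bounds. The deterministic and the random schedules are constructed in Sections \ref{sec:det} and \ref{sec:rand}.

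\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
We use the Frobenius norm. The letters $c$ and $C$ denote positive constants, and $a\gtrsim b$ means $a\geq cb$. We put $\log^+x=\max\{\log x,0\}$ and $\log0=-\infty$. A step with $h_k=1$ is a \textit{unit step}, and one with $h_k>1$ is a \textit{long step}.

The gradient of $\frac12\dist^2(\cdot,\S^n_+)$ on $E$ is $U-P_E\circ P_{\S^n_+}(U)$. Thus, for $U_k=A+t_kB$, the iteration \eqref{eq:relaxed} reads
\[
 t_{k+1}=G_k(t_k),\qquad G_k(t)=t-h_k\phi(t)=t\bigl(1-h_k\sigma(t)\bigr),
\]
where $\sigma(t)=\phi(t)/t$ for $t\neq0$, $G_k(0)=0$, and
\[
 \phi(t)=\frac{1}{2\|B\|^2}\frac{d}{dt}\dist^2(A+tB,\S^n_+)
 =\frac{1}{\|B\|^2}\sum_{\lambda_i(t)<0}\lambda_i(t)\lambda_i'(t).
\]
Here $\lambda_i(t)$ are the analytic eigenvalues of $A+tB$; compare \cite[Proposition 5.1]{SOW}. The function $\phi$ is semialgebraic, nondecreasing and $1$-Lipschitz. On a touching line it vanishes only at $0$, so that $0<\sigma\leq1$.

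\subsection{The two sides of a touching line}
We call $\{t>0\}$ and $\{t<0\}$ the \textit{sides} of $E$.

\begin{lemma}\label{lem:sides}
On each side of a touching line, $\sigma$ is a convergent power series near $0$, and for some $\rho>0$ one of the following holds:
\begin{enumerate}
\item $\sigma(t)=\rho+O(t)$ and $\dist(A+tB,\S^n_+)=\Theta(|t|)$ \textup{(a \textit{linear side})};
\item $\sigma(t)=\rho t^2(1+O(t))$ and $\dist(A+tB,\S^n_+)=\Theta(t^2)$ \textup{(a \textit{cubic side})}.
\end{enumerate}
Both sides are cubic if and only if $B_{22}=O$. On the whole of a cubic side,
\begin{equation}\label{eq:global}
 c\min\{t^2,1\}\leq\sigma(t)\leq Ct^2.
\end{equation}
\end{lemma}

\begin{proof}
On a given side and near $0$, the set of negative eigenvalues is fixed and nonempty. Each of them vanishes at $0$, to order $1$ or $2$ by \cite[Theorem 4.2]{SOW}. This gives the two cases. The derivatives at $0$ of the eigenvalues vanishing at $0$ are the eigenvalues of $B_{22}$ \cite[Chapter II]{K}, so order $1$ occurs on some side exactly when $B_{22}\neq O$. By convexity, $\dist(A+tB,\S^n_+)/|t|$ is nondecreasing in $|t|$ on each side, and $2\|B\|^2t\phi(t)\geq\dist^2(A+tB,\S^n_+)$. Hence $\sigma$ is bounded below away from $t=0$, and \eqref{eq:global} follows.
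\end{proof}

\begin{example}\label{ex:lines}
Let $A=\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then $B_{22}=O$ and $\sigma(t)=\frac12\bigl(1-(1+4t^2)^{-1/2}\bigr)$. Both of our lower bounds apply to this line.

For $b>0$, let $E_b$ be the touching line with $A=\diag(1,0,0)$ and $B=\diag(b,1,-1)$, and put $\rho=1/(b^2+2)$. Then $\phi(t)=\rho t$ for $t\geq-1/b$, and $\phi$ is affine with slope $1-\rho$ for $t\leq-1/b$.
\end{example}

The next lemma shows that a step cannot merge a whole interval of orbits. The sign of the third derivative in its proof is a special case of a theorem of Hein\"avaara \cite{He}; we need the case of equality.

\begin{lemma}\label{lem:fibers}
On a touching line with $B_{22}=O$, every $G_k$ has finite fibers.
\end{lemma}

\begin{proof}
Since $\phi$ is semialgebraic, it is enough to show that $\phi$ is not affine on any interval. Suppose that it is. Replacing $B$ by $-B$ if necessary, we may take the interval in $\{t>0\}$. By homogeneity, $F(s)=\frac12\dist^2(sA+B,\S^n_+)$ is then a polynomial of degree at most $2$ on an open interval of positive $s$.

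We may discard the common kernel of $A$ and $B$. Then no analytic eigenvalue of $sA+B$ vanishes identically. Indeed, its derivative $v^TAv$ would vanish for a unit eigenvector $v$, which gives $Av=Bv=0$. So we can fix $s$ in the interval, and an orthonormal basis, such that $X=sA+B=\diag(\mu_1,\ldots,\mu_n)$ is invertible.

Let $g(x)=\min\{x,0\}$. Then $F'(s)=\tr(Ag(X))$, and the formula for the second derivative of a matrix function \cite[Chapter V]{Bh} gives
\[
 F'''(s)=2\sum_{i,j,l}g[\mu_i,\mu_j,\mu_l]A_{ij}A_{jl}A_{li}.
\]
The divided difference is $0$ if its arguments have the same sign. It equals $-|\mu_i|/((\mu_i-\mu_j)(\mu_i-\mu_l))$ if the sign of $\mu_i$ differs from the other two. Therefore
\[
 0=F'''(s)=-6\sum_i|\mu_i|\,w_i^TAw_i,
\]
where $(w_i)_j=A_{ij}/(\mu_i-\mu_j)$ if $\mu_i\mu_j<0$, and $(w_i)_j=0$ otherwise. Thus $Aw_i=0$. The $i$-th entry of this equation is a sum of terms $A_{ij}^2/(\mu_i-\mu_j)$ of one sign, so $A_{ij}=0$ whenever $\mu_i\mu_j<0$.

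Consequently the span $V$ of the negative eigenspaces of $X$ is invariant under $A$ and $B$. On $V$ the matrix $B=X-sA$ is negative definite. Since $B_{22}=O$, it follows that $A$ is positive definite on $V$. As $X$ is positive definite on $V^\perp$, we get $s'A+B\in\S^n_+$ for large $s'$. This contradicts $E\cap\S^n_+=\{A\}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The number of large parameters}
We call a schedule \textit{stable} if the sequence $p_k(\rho)=\prod_{i<k}(1-h_i\rho)$ is bounded for almost every $\rho\in(0,\frac12)$.

\begin{lemma}\label{lem:stable}
If $t_k\to0$ on $E_b$ for almost every pair $(b,t_0)$, then the schedule is stable.
\end{lemma}

\begin{proof}
Exclude the countably many $b$ for which some $h_i$ equals $1/\rho$ or $1/(1-\rho)$. Then each $G_i$ has finite fibers, so only countably many orbits reach $0$. For almost every $b$ there is therefore an orbit with $0\neq t_k\to0$. It satisfies $t_{k+1}=(1-h_k\rho)t_k$ for large $k$, and hence $p_k(\rho)\to0$.
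\end{proof}

\begin{lemma}\label{lem:count}
For a stable schedule, $\log^+|h_k|=o(k)$, and for every $\eta>0$,
\[
 \#\{i<k:|h_i|>e^{\eta\sqrt{k}}\}=o(\sqrt{k}).
\]
\end{lemma}

\begin{proof}
Let $0<\delta<\frac12$. There is a set $D\subset(0,1)$ of measure at least $\frac12$ on which the functions $p_k(\delta x)$ are uniformly bounded. Let $m(s)$ be the mean of $\log|1-sx|$ over $x\in D$. If $|s|\leq\frac12$, then $m(s)\geq-2|s|$. Otherwise
\[
 m(s)\geq\log|s|+2\int_{-1}^1\log|y|\,dy\geq\log^+|s|-5.
\]
In both cases $m(s)\geq\log^+|s|-10\min\{1,|s|\}$. Since $\sum_{i<k}m(\delta h_i)$ is bounded above, we obtain
\begin{equation}\label{eq:potential}
 \sum_{i<k}\log^+(\delta|h_i|)\leq10\sum_{i<k}\min\{1,\delta|h_i|\}+O(1),
\end{equation}
where $O(1)$ depends on $\delta$. The case $\delta=\frac13$ gives $\sum_{i<k}\log^+|h_i|\leq12k+O(1)$. Hence, for any $\delta$, at most $24k/\log(1/\delta)+O(1)$ indices $i<k$ have $|h_i|>\delta^{-1/2}$. Inserting this in \eqref{eq:potential} yields
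\[
 \limsup_{k\to\infty}\frac1k\sum_{i<k}\log^+(\delta|h_i|)\leq10\sqrt{\delta}+\frac{240}{\log(1/\delta)}=:\epsilon(\delta).
\]
Thus $\limsup_k k^{-1}\log^+|h_k|\leq\epsilon(\delta)$, and the number of indices in the statement is at most $(\epsilon(\delta)/\eta+o(1))\sqrt{k}$. Now let $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:comparison}
Let the schedule be stable, let $C,b_{k_0}>0$, and define
\[
 b_{k+1}=b_k\max\{\tfrac16,\ 1-C|h_k|b_k^2\}\qquad(k\geq k_0).
\]
Then $\log b_k=o(\sqrt{k})$.
\end{lemma}

\begin{proof}
The sequence is nonincreasing. Fix $\eta>0$, let $k$ be large and put $\epsilon=e^{-\eta\sqrt{k}}$. Suppose $b_k\leq\epsilon$. The first term that is at most $\epsilon$ exceeds $\epsilon/6$. From that term on, $b_{i+1}/b_i\geq1-C\epsilon$ whenever $|h_i|\leq1/\epsilon$. By Lemma \ref{lem:count},
\[
 b_k\geq\tfrac16\,\epsilon\,(1-C\epsilon)^k\,6^{-o(\sqrt{k})}=e^{-\eta\sqrt{k}-o(\sqrt{k})}.
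\]
Since $\eta$ is arbitrary, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det} (ii)}
Lemma \ref{lem:comparison} will show that an interval of initial points containing $0$ shrinks slowly. This does not yet give a slow orbit, because the points that lag behind may change with $k$. We therefore need points that lag behind and later return to $0$, near which the argument can be repeated. In view of Lemma \ref{lem:stable}, the following proposition implies Theorem \ref{thm:det} (ii).

\begin{prop}\label{prop:slow}
Let the schedule be stable and let $E$ be a touching line with $B_{22}=O$. For every $a>0$ there is $t_0\in[0,a]$ with $\limsup_k k^{-1/2}\log|t_k|\geq0$.
\end{prop}

\begin{proof}
Suppose not. Then for every $t_0\in[0,a]$ there is a positive integer $m$ such that
\begin{equation}\label{eq:fast}
 |t_k|\leq e^{-\sqrt{k}/m}\qquad\text{for all }k\geq m.
\end{equation}
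Let $T_k=G_{k-1}\circ\cdots\circ G_0$. Call a compact set $X\subset[0,a]$ \textit{full} if $T_k(X)$ is a nondegenerate interval containing $0$ for some $k$. By Lemma \ref{lem:fibers}, the same is then true for all larger $k$. We shall prove the following.

\smallskip
\noindent\textit{Claim.} For every full $X$ and every $\nu\geq1$, there are a full set $X'\subset X$ and $j\geq\nu$ such that $|T_j|\geq e^{-\sqrt{j}/\nu}$ on $X'$.
\smallskip

Starting from $[0,a]$ and taking $\nu=1,2,\ldots$, the claim gives a decreasing sequence of nonempty compact sets. A point of their intersection violates \eqref{eq:fast} for every $m$. So it remains to prove the claim.

\smallskip
\noindent\textit{Step 1: a chain of intervals.}
By Lemma \ref{lem:sides}, there is $\delta>0$ such that
\begin{equation}\label{eq:logder}
 1\leq\frac{t\sigma'(t)}{\sigma(t)}\leq3\qquad(0<|t|\leq\delta).
\end{equation}
Let $0<|t|\leq\delta$. If $h_k\sigma(t)\geq\frac43$, then $|G_k(t)|\geq|t|/3$. Otherwise $h_k\sigma(t/2)\leq\frac23$ by \eqref{eq:logder}, and $|G_k(t/2)|\geq|t|/6$. Together with \eqref{eq:global}, this gives
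\begin{equation}\label{eq:twopoints}
 \max\{|G_k(t)|,|G_k(t/2)|\}\geq|t|\max\{\tfrac16,\ 1-C|h_k|t^2\}.
\end{equation}

Choose $k_0$ and $b_{k_0}\in(0,\delta]$ such that $T_{k_0}(X)$ is an interval containing $0$ and one of the two intervals $\pm[b_{k_0}/2,b_{k_0}]$. Call the latter $K_{k_0}$, and define $b_k$ as in Lemma \ref{lem:comparison}. We construct compact intervals $K_k\subset T_k(X)$ such that
\[
 K_k\text{ contains one of }\pm[b_k/2,b_k],\qquad |t|\geq b_k/2\text{ on }K_k,
\]
and $G_k(K_k)$ meets $K_{k+1}$. Given $K_k$, inequality \eqref{eq:twopoints} provides $p\in G_k(K_k)$ with $|p|\geq b_{k+1}$. Let $K_{k+1}$ be the segment from $(\operatorname{sgn}p)\,b_{k+1}/2$ to $p$. It lies in $T_{k+1}(X)$, because that set is an interval containing $0$ and $p$.

By Lemma \ref{lem:comparison}, there is $k_1\geq\max\{k_0,\nu\}$ with $b_j/2\geq e^{-\sqrt{j}/\nu}$ for all $j\geq k_1$. Put
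\[
 \Lambda_{k_1}=K_{k_1},\qquad\Lambda_{k+1}=G_k(\Lambda_k)\cup K_{k+1}.
\]
Each $\Lambda_k$ is an interval. It is the union of the images at time $k$ of $K_{k_1},\ldots,K_k$, and these images are nondegenerate intervals by Lemma \ref{lem:fibers}. If $0\in\Lambda_k$ for some $k$, then the image of some $K_j$ contains $0$, and $X'=X\cap T_j^{-1}(K_j)$ proves the claim.

\smallskip
\noindent\textit{Step 2: the chain reaches $0$.}
Suppose that $0\notin\Lambda_k$ for all $k\geq k_1$. Then $1-h_k\sigma$ has no zero on $\Lambda_k$, so each step is of one of three types:
\begin{itemize}
\item[(a)] $h_k\geq0$ and $h_k\sigma<1$ on $\Lambda_k$;
\item[(b)] $h_k<0$;
\item[(c)] $h_k\sigma>1$ on $\Lambda_k$.
\end{itemize}
Since $\Lambda_k$ contains $b_k$ or $-b_k$, the steps of type (a) satisfy $h_k=O(b_k^{-2})$, and hence $\log^+h_k=o(\sqrt{k})$.

The interval $K_{k_1}\subset T_{k_1}(X)$ is uncountable. So infinitely many of its points lie on orbits satisfying \eqref{eq:fast} with the same $m$. Put $\epsilon_k=e^{-\sqrt{k}/m}$. Choose $k_2\geq\max\{k_1,m\}$ so that, for $k\geq k_2$, we have $\epsilon_k\leq\min\{\delta,\frac1{10}\}$, and $h_k\sigma(z)\leq\epsilon_k$ whenever the step is of type (a) and $0<|z|\leq\epsilon_k$. By Lemma \ref{lem:fibers}, two of these orbits, $\{x_k\}$ and $\{y_k\}$, differ at time $k_2$. Both $x_k$ and $y_k$ lie in $\Lambda_k$, so they have the same sign. We may assume $|x_{k_2}|<|y_{k_2}|$.

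For $k\geq k_2$, $z$ between $x_k$ and $y_k$, and $s=h_k\sigma(z)$, inequality \eqref{eq:logder} gives
\[
 \frac{zG_k'(z)}{G_k(z)}=1+\frac{s}{s-1}\cdot\frac{z\sigma'(z)}{\sigma(z)}\geq
 \begin{cases}1-4\epsilon_k&\text{in type (a)},\\ 1&\text{in type (b)},\\ 2&\text{in type (c)}.\end{cases}
\]
Hence $D_k=\log(y_k/x_k)$ stays positive, and $D_{k+1}/D_k$ has the same lower bounds. Since $\sum\epsilon_k<\infty$, either type (c) occurs only finitely often, or $D_k\to\infty$. In the second case $|y_k|\geq2|x_k|$ for large $k$. A step of type (c) then has $h_k\sigma(y_k)\geq2h_k\sigma(x_k)>2$, so it does not decrease $|y_k|$. Neither does a step of type (b).

In both cases $|y_{k+1}|\geq(1-\epsilon_k)|y_k|$ for all large $k$. As $y_k\neq0$, the orbit $\{y_k\}$ does not tend to $0$. This contradicts \eqref{eq:fast} and proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rand} (ii)}
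By Fubini's theorem and Lemma \ref{lem:stable}, almost every realization is stable. Fix a stable realization, and suppose that $|t_k|=O(e^{-ck})$ on a touching line with $B_{22}=O$. By Lemma \ref{lem:count}, we have $\sum_k|h_k|t_k^2<\infty$. If no $t_k$ were $0$, then \eqref{eq:global} would show that $t_k=t_0\prod_{i<k}(1-h_i\sigma(t_i))$ has a nonzero limit. So the orbit reaches $0$. By Lemma \ref{lem:fibers}, this happens for only countably many $t_0$. A second application of Fubini's theorem finishes the proof. \qed

\section{A deterministic schedule}\label{sec:det}

\subsection{Epochs}
In this section $\S^n_+$ may be replaced by any closed convex set $K$ in a Euclidean space, and $E$ by an affine subspace with $E\cap K=\{A\}$. For $x\in E-A$, put $d(x)=\dist(A+x,K)$ and $f=\frac12d^2$. Then \eqref{eq:relaxed} becomes $x_{k+1}=x_k-h_k\nabla f(x_k)$. A \textit{piece} is one of the two sides if $E$ is a line, and the whole of $E-A$ otherwise. A piece has \textit{order} $q$ if $d(x)=\Theta(\|x\|^q)$ as $x\to0$ in it.

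Since $\|\nabla f(x)\|\leq\|x\|$, a long step multiplies $\|x\|$ by at most $2h$, and a unit step never crosses from one side of a line to the other. For a unit step $x\mapsto x_+$, the projection inequality gives $\|x_+\|^2\leq\|x\|^2-d(x)^2$. Moreover, $d(x)/\|x\|$ is positive and nondecreasing along rays. Hence for each $\delta>0$ there is $c>0$ such that $N$ unit steps send $x$ to a point of norm at most
\begin{equation}\label{eq:unit}
 \max\{\delta,\ e^{-cN}\|x\|\}.
\end{equation}
On a piece of order $1$, this holds with $\delta=0$.

Our schedules have $h_k\geq1$ and are divided into finite \textit{epochs}. We write $z_j$ for the iterate at the start of epoch $j$, and we count both $z_j$ and $z_{j+1}$ among the iterates of that epoch.

\begin{lemma}\label{lem:epochs}
Suppose that epoch $j$ ends with $N_j$ unit steps and that the sum of $\log(2h)$ over its long steps is at most $S_j$, where $N_j\to\infty$ and $S_j+S_{j+1}=o(N_j)$.
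\begin{enumerate}
\item We have $z_j\to0$.
\item There is $c>0$ such that, if $j$ is large and $z_j$ lies in a piece of order $1$, then all iterates of epoch $j$ have norm at most $e^{-cN_{j-1}}$.
\end{enumerate}
Both statements are uniform over the schedules with given $\{S_j\}$ and $\{N_j\}$.
\end{lemma}

\begin{proof}
For each $\delta>0$, \eqref{eq:unit} gives $\|z_{j+1}\|\leq\max\{\delta,e^{S_j-cN_j}\|z_j\|\}$, and the exponential factor tends to $0$. This proves (i). In (ii), the preceding $N_{j-1}$ unit steps took place in the same piece. So the norms in question are at most $e^{S_{j-1}+S_j-cN_{j-1}}\|z_{j-1}\|$, and it remains to decrease $c$.
\end{proof}

Below, $\{M_j\}$ denotes an integer sequence with $M_1=1$, $M_{j+1}-M_j\in\{0,1\}$ and $M_j\to\infty$. Replacing $\psi(k)$ by $\max_{i\leq k}|\psi(i)|$, we assume that $\psi$ is nondecreasing.

\subsection{Proof of Theorem \ref{thm:det} (i)}
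By Lemma \ref{lem:sides}, it suffices to prove the following.

\begin{prop}\label{prop:det}
Let $\psi(k)=o(\sqrt{k})$. There is a schedule with $h_k\geq1$ such that $\|x_k\|=O(e^{-\psi(k)})$ for every $x_0$ and all $K$ and $E$ as above in which each piece has some real order $q\geq1$.
\end{prop}

\begin{proof}
Let $L_j=2^j$. Epoch $j$ consists of the steps $h=e^{i/M_j}$, $i=1,\ldots,M_j^2L_j$, followed by $N_j=M_j^4L_j^2$ unit steps. Lemma \ref{lem:epochs} applies with $S_j=2M_j^3L_j^2$.

Consider a piece of order $q>1$, and put $p=2q-2$. For small $x\neq0$ in it, convexity gives
\[
 \langle\nabla f(x),x\rangle\geq f(x)\geq c\|x\|^{p+2},\qquad
 \|x\|\|\nabla f(x)\|\leq f\Bigl(x+\tfrac{\|x\|\nabla f(x)}{\|\nabla f(x)\|}\Bigr)\leq C\|x\|^{p+2}.
\]
Fix $s_0>0$ with $C^2s_0\leq c$ and $Cs_0<1$. If $s=h\|x\|^p\leq s_0$, then the step stays in the piece and $\|x_+\|^2\leq(1-cs)\|x\|^2$. The value of $s$ at the next long step is therefore at most $s\exp(1/M_j-pcs/2)$. For large $j$ this is again at most $s_0$, as one sees by treating $s\leq s_0/2$ and $s\geq s_0/2$ separately. Since $z_j\to0$, we have $s\leq s_0$ at the first step. So if $j$ is large and $z_j$ lies in this piece, then the norms do not increase during epoch $j$, and $\|z_{j+1}\|^p\leq s_0e^{-M_jL_j}$.

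Combining this with Lemma \ref{lem:epochs} (ii), we see that for large $j$ the point $z_{j+1}$, and then every iterate of epoch $j+1$, has norm at most $e^{-L_j}$. The first $j+1$ epochs contain at most $11M_{j+1}^4L_j^2$ steps. For each fixed $M$ we have $\psi(11M^4L_j^2)=o(L_j)$. Thus $\psi(11M_{j+1}^4L_j^2)\leq L_j$ for large $j$, provided that $M_j$ grows slowly enough. This choice depends only on $\psi$.
\end{proof}

\begin{example}\label{ex:corank}
Let $E$ be an affine subspace of positive dimension with $E\cap\S^n_+=\{A\}$, where $\rank A=n-1$. Write $A=\diag(A_{11},0)$ and partition $B\in E-A$ accordingly. Since the intersection is a single point, the scalar $B_{22}$ vanishes and $B\mapsto B_{21}$ is injective. The smallest eigenvalue of $A+B$ is $-B_{21}A_{11}^{-1}B_{21}^T+O(\|B\|^3)$. Hence the order is $2$, and Proposition \ref{prop:det} applies.
\end{example}

\section{A random schedule}\label{sec:rand}

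\subsection{Construction}
We return to touching lines. The construction depends on the fact that a side which is not linear is exactly cubic. A model case shows the mechanism.

\begin{example}
Let $\sigma(t)=\rho t^2$. In the variable $u=\sqrt{\rho}\,t$, a step is $u\mapsto u-hu^3$, and the unknown $\rho$ has disappeared. Suppose $u=r(1+e)$ with $e$ small. The step $h=1/(3r^2)$ has its critical point at $r$, so it sends $u$ to $r'(1+O(e^2))$ with $r'=\frac23r$. After rescaling, this is the Newton--Schulz map $v\mapsto(3v-v^3)/2$; see \cite[Chapter 5]{Hi}. A further step $h=(1-\theta)/r'^2$ with $0<\theta<1$ leads to $\theta r'(1+O(e^2/\theta))$. So a schedule that knows $u$ accurately can shrink it by a very small factor $\theta$ in two steps, and still know it afterwards.
\end{example}

Put
\[
 \beta=\tfrac23,\qquad L_j=\lceil(5/4)^j\rceil,\qquad r_j=\beta^{L_j},\qquad\theta_j=\frac{r_{j+1}}{\beta r_j},\qquad N_j=M_jL_j.
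\]
Then $r_{j+1}=\Theta(r_j^{5/4})$ and $\theta_j=\Theta(r_j^{1/4})$. The \textit{block} $Q_j$ is the list of parameters
\[
 \frac{1}{3r_j^2},\quad\underbrace{1,\ldots,1}_{N_j},\quad\frac{1-\theta_j}{(\beta r_j)^2},\quad\underbrace{1,\ldots,1}_{N_j}.
\]
For $i=\lfloor j/2\rfloor$, the \textit{restart} $R_j$ consists of the parameters $1/(3\beta^{2\ell})$, $\ell=2,\ldots,L_i-1$, followed by $Q_i,Q_{i+1},\ldots,Q_{j-1}$. Let $\xi_j\in\{0,1\}$ be independent fair coins. Epoch $j$ is $Q_j$ if $\xi_j=0$, and it is $R_j$ followed by $Q_j$ if $\xi_j=1$. We begin with an index $j$ so large that all parameters are at least $1$.

Since $L_i^2=O(L_j)$, Lemma \ref{lem:epochs} applies with $S_j=O(L_j)$. The epochs up to $j$ contain at most $C_0M_jL_j$ steps, where $C_0$ is an absolute integer constant. Given $\psi(k)=o(k)$, we let $M_j$ grow so slowly that $\psi(C_0M_jL_j)\leq L_j/7$ for large $j$. We have $r_{j-1}^{1/2}=O(e^{-L_j/7})$. Hence Theorem \ref{thm:rand} (i) follows once we show that
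\begin{equation}\label{eq:goal}
 \text{all iterates of epoch $j$ are }O(r_{j-1}^{1/2}).
\end{equation}
From now on we identify iterates with their coordinates $t$. We fix $E$ and $t_0$. In the estimates below, neither the constants nor the meaning of ``large $j$'' depend on the coins.

\subsection{The case $B_{22}\neq O$}
If both sides are linear, then \eqref{eq:goal} follows from Lemma \ref{lem:epochs} (ii). Suppose that one side is linear and the other is cubic.

We first show that $z_{j+1}=O(r_j)$. Let $t$ be the iterate just before the last long step of epoch $j$. We may assume $t\neq0$. This step has $h=\Theta(r_j^{-2})$, and it is preceded and followed by $N_j$ unit steps. If $t$ or its image is on the linear side, then one of these two runs takes place there, so $|z_{j+1}|\leq e^{S_j-cN_j}|z_j|$. Otherwise $t$ is on the cubic side and $h\sigma(t)\leq1$. Then $|z_{j+1}|\leq|t|=O(r_j)$ by \eqref{eq:global}.

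Now consider epoch $j$, which starts at $z_j=O(r_{j-1})$. By Lemma \ref{lem:epochs} (ii), we may assume that $z_j$ is on the cubic side. The moduli do not increase until a step crosses to the linear side. Such a step needs $h\gtrsim r_{j-1}^{-2}$, so for large $j$ it is a long step of $Q_{j-1}$ or $Q_j$. It produces a point of modulus
\[
 O(r_{j-1}^3/r_j^2)=O(r_{j-1}^{1/2}).
\]
At least $N_{j-1}$ unit steps on the linear side follow. After them, every iterate of the epoch has modulus at most $e^{S_j-cN_{j-1}}$. Thus \eqref{eq:goal} holds for every realization.

\subsection{The case $B_{22}=O$}
Let $u=u(t)=\sqrt{\rho}\,|t|$, where $\rho$ is the constant of Lemma \ref{lem:sides} for the side containing $t$. Then $\sigma=u^2(1+O(u))$.

\begin{lemma}\label{lem:block}
There is $C_1$ such that, for large $j$, the block $Q_j$ sends every point with $|u/r_j-1|\leq r_j^{3/8}$ to a point with $|u/r_{j+1}-1|\leq C_1r_{j+1}^{2/5}$.
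\end{lemma}

\begin{proof}
Write $r=r_j$ and $u=r(1+e)$. The first step gives
\[
 r\bigl((1+e)-\tfrac13(1+e)^3+O(r)\bigr)=\beta r\bigl(1+O(r^{3/4})\bigr).
\]
Each run of unit steps multiplies $u$ by $1-O(N_jr^2)=1-O(r)$. The second long step multiplies it by
\[
 1-(1-\theta_j)\bigl(1+O(r^{3/4})\bigr)=\theta_j\bigl(1+O(r^{1/2})\bigr).
\]
All multipliers are positive, so the side does not change. Finally, $\theta_j\beta r=r_{j+1}$ and $r^{1/2}=\Theta(r_{j+1}^{2/5})$.
\end{proof}

We say that $z_j$ is \textit{locked} if $|u(z_j)/r_j-1|\leq C_1r_j^{2/5}$.

\begin{lemma}\label{lem:lock}
For large $j$, the point $z_{j+1}$ is locked in each of the following cases:
\begin{enumerate}
\item $z_j$ is locked;
\item $u(z_j)\geq1/L_j$ and $\xi_j=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The parameters of $R_j$ sum to $O(r_{j-1}^{-2})$. So a restart, if there is one, multiplies $u$ by $1-O(r_j^2/r_{j-1}^2)=1-O(r_j^{2/5})$. Since $\frac25>\frac38$, Lemma \ref{lem:block} applies to $Q_j$.

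(ii) Let $i=\lfloor j/2\rfloor$. Write $\beta^\ell v_\ell$, $\ell=2,\ldots,L_i$, for the successive values of $u$ in the first part of $R_j$. Then
\[
 v_{\ell+1}=\tfrac12v_\ell\bigl(3-v_\ell^2(1+\epsilon_\ell)\bigr),\qquad\epsilon_\ell=O(\beta^\ell v_\ell).
\]
Since $z_j\to0$ and $(3v-v^3)/2\leq1$ for $v\geq0$, induction shows that $0<v_\ell\leq1.1$, that $u$ decreases, and that $|\epsilon_\ell|\leq0.01$. While $v_\ell\leq\frac12$, we have $v_{\ell+1}\geq\frac43v_\ell$. As $v_2\geq1/L_j$, the sequence enters $[\frac12,1.1]$ at an index $\ell_1=O(j)$. On this interval, the identity $1-(3v-v^3)/2=(1-v)^2(v+2)/2$ gives
\[
 |v_{\ell+1}-1|\leq\tfrac58|v_\ell-1|+|\epsilon_\ell|.
\]
So the sequence stays in the interval. Since $\frac58<\beta$ and $\epsilon_\ell=O(\beta^\ell)$, we get $|v_\ell-1|=O(\beta^{\ell-\ell_1})$. As $L_i/j\to\infty$, the first part of $R_j$ ends with $|u/r_i-1|\leq r_i^{3/8}$. Now apply Lemma \ref{lem:block} to $Q_i,\ldots,Q_j$ in turn.
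\end{proof}

Call epoch $j$ \textit{bad} if $|z_j|>r_j^{0.95}$. In an epoch that is not bad, with $j$ large, every step of a restart has $h\sigma=O(r_j^{-1.6}r_j^{1.9})<1$, so it does not increase $|t|$. By \eqref{eq:global}, the two long steps of $Q_j$ give points of modulus $O(r_j^{0.85})$ and $O(r_j^{0.55})$. Thus \eqref{eq:goal} holds in such epochs, and the next lemma completes the proof of Theorem \ref{thm:rand} (i).

\begin{lemma}
Almost surely, only finitely many epochs are bad.
\end{lemma}

\begin{proof}
We use two consequences of \eqref{eq:global}. First, if $|t|\geq b$, $b\leq1$ and $hb^2$ is large, then a step with parameter $h$ gives a point of modulus $\gtrsim hb^3$. Second, $N$ unit steps send $t$ to a point of modulus at least $b/2$, where $b=\min\{|t|,(2CN)^{-1/2}\}$. Indeed, the map $t\mapsto t-\phi(t)$ is nondecreasing, and $(1-Cb^2)^N\geq\frac12$.

Let $j$ be large, let epoch $j$ be bad, and suppose $(\xi_j,\xi_{j+1},\xi_{j+2})=(0,0,1)$. The two long steps of $Q_j$ give moduli $\gtrsim r_j^{0.85}$ and $\gtrsim r_j^{0.55}$, and the unit steps preserve these bounds. The first long step of $Q_{j+1}$ gives a modulus $\gtrsim r_j^{1.65-2.5}$, which exceeds $1$. The following unit steps leave a modulus $\gtrsim N_{j+1}^{-1/2}$, and the second long step raises it above $1$ again. Hence $|z_{j+2}|\gtrsim N_{j+1}^{-1/2}$. Since $M_{j+1}\leq j+1$, we obtain $u(z_{j+2})\geq1/L_{j+2}$. By Lemma \ref{lem:lock}, the points $z_{j+3},z_{j+4},\ldots$ are all locked, so no epoch from $j+3$ on is bad.

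Whether epoch $j$ is bad depends only on the earlier coins. Given those coins, the pattern $(0,0,1)$ has probability $\frac18$. Let $\tau_1$ be the first bad index beyond a fixed large one, and let $\tau_{m+1}$ be the first bad index that is at least $\tau_m+3$. Then $\Pr(\tau_{m+1}<\infty)\leq(7/8)^m$, which proves the lemma.
\end{proof}

\begin{example}
The slow initial points of Proposition \ref{prop:slow} can form a null set. Take $\psi(k)=k^{2/3}$ and the $2\times2$ line of Example \ref{ex:lines}. Every realization of the random schedule converges on all the lines $E_b$, so it is stable. By Fubini's theorem, some realization gives $|t_k|=O(e^{-k^{2/3}})$ for almost every $t_0$. For this same schedule, Proposition \ref{prop:slow} gives initial points arbitrarily close to $0$ whose orbits are not $O(e^{-c\sqrt{k}})$ for any $c>0$.
\end{example}

\end{document}
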